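# The Worst-Case Loss of Gray-Wyner Caching with Two Receivers and Any Number of Correlated Files

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlated files can be served over a cache-aided broadcast link in two steps: Gray-Wyner compression into one description per subset of files, followed by a caching scheme that treats the descriptions as independent. For two receivers and three symmetric sources, Hassanzadeh, Tulino, Llorca and Erkip bounded the excess peak rate of this approach by $\frac12H(X_2,X_3|X_1)$. This paper finds the best possible constant for two receivers and every number $N\ge2$ of files. Let $\Delta$ be the largest conditional entropy of the library given one file. For every discrete memoryless source and every cache capacity, the best two-step scheme is within $\frac{N-1}{2N}\Delta$ of the optimal peak rate. Sources built on hypergraphs of large girth show that this constant cannot be lowered. For three files it equals $1/3$. The best two-step scheme is also within a factor of two of the optimum, and Reed-Solomon libraries approach this factor as $N$ grows.

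## I. Introduction

Coded multicasting lets one transmission serve several cache-equipped receivers [1]. When the files are correlated, a natural design first compresses them with a Gray-Wyner code [2] and then caches the resulting descriptions as if they were independent. With one receiver, the cache itself plays the role of the common description [3], [4]. Hassanzadeh, Tulino, Llorca and Erkip analyzed the design for two receivers. Its gap to the optimal peak rate is at most $\frac12\min\{H(X_1|X_2),H(X_2|X_1)\}$ for two files [5], and at most $\frac12H(X_2,X_3|X_1)$ for three symmetric files [6], in each case less a source-dependent term. The journal version [7] also has the constant $1/2$. The second step alone has been studied for larger networks in [8], [9].

These guarantees compare a particular scheme with an explicit converse, so they do not tell whether the slack lies in the scheme, in the converse, or in the separation into two steps. Here we determine the worst-case cost of the separation itself. All results concern two receivers with equal caches and the peak rate. The second step may use arbitrary coded placement, but it must work for independent descriptions.

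The contributions are the following.

- For any $N$-file source, we convert an arbitrary caching scheme into a two-step scheme whose rate is larger by at most $\frac{N-1}{2N}\Delta$. The conversion requires no characterization of the optimal rate or of the Gray-Wyner region.
- For each $N\ge2$, we construct symmetric sources on which every two-step scheme loses nearly this much over a whole interval of cache capacities. Thus the constant $1/2$ of [6] can be improved to $1/3$ and no further.
- Two-step schemes lose at most a factor of two, and no smaller factor holds for all $N$. On suitable Reed-Solomon libraries their coded multicasting gain vanishes as $N\to\infty$.

Sec. II gives the model. Secs. III and IV construct the two steps and prove the upper bounds. Sec. V proves that the bounds are tight, and Sec. VI concludes.

## II. System Model and Problem Statement

We use the model of [6] with $N\ge2$ files. A discrete memoryless source $(X_1,\dots,X_N)$ on finite alphabets generates files $X_1^F,\dots,X_N^F$ of block length $F$. Logarithms are binary, $[N]=\{1,\dots,N\}$, and
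$$J=H(X_1,\dots,X_N),\qquad h_i=H(X_i),\qquad \Delta_i=J-h_i,\qquad \Delta=\max_i\Delta_i .$$
A source is *symmetric* if the joint entropy of a set of components depends only on its size. We then write $h=h_i$, and $\Delta=H(X_2,\dots,X_N|X_1)$.

A *cache-aided coded multicast* (CACM) scheme has three components.

- **Cache Encoder:** Before the demands are known, receiver $r_a$, $a\in\{1,2\}$, stores a function $Z_a$ of the library. We write $Z=(Z_1,Z_2)$.
- **Multicast Encoder:** Each receiver requests one file. The sender broadcasts a binary string $Y$, which is a function of the library and the two requests.
- **Multicast Decoders:** Receiver $r_a$ estimates its file from $Z_a$, $Y$ and the requests.

**Definition 1.** A pair $(R,M)$ is *achievable* if there are schemes with $F\to\infty$ and caches of at most $FM+o(F)$ bits such that, for every demand, the expected length of $Y$ is at most $FR+o(F)$ and the error probability vanishes. The least such $R$ is the optimal peak rate $R^*(M)$.

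The $o(F)$ terms amount to taking the closure of the rate-memory region. The length of $Y$ has entropy $O(\log F)$, so $H(Y)\le FR+o(F)$.

## III. Two-Step Correlation-Aware Schemes

### A. Gray-Wyner Network

A Gray-Wyner code maps the library to descriptions $W_S$, one for each nonempty $S\subseteq[N]$. File $i$ must be recoverable from
$$D_i=(W_S:\ i\in S).$$
The region $\mathfrak S_{GW}$ consists of the tuples $\boldsymbol\varrho=(\rho_S)$ for which this is possible, with vanishing error, when $W_S$ has $F\rho_S+o(F)$ bits. It is closed and convex, and increasing a rate preserves membership.

### B. Gray-Wyner CACM Scheme

The second step delivers $D_i$ to a receiver that requests file $i$. Let $R^*_{GW}(M,\boldsymbol\varrho)$ be the optimal peak rate, as in Definition 1, for the library $(D_1,\dots,D_N)$ when the $W_S$ are independent uniform strings of rates $\rho_S$. This is the meaning of a *correlation-unaware* second step in the converses of [5], [7]. The best two-step rate is
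$$R^*_{GW}(M)=\inf\{R^*_{GW}(M,\boldsymbol\varrho):\ \boldsymbol\varrho\in\mathfrak S_{GW}\}.$$
The second steps constructed below are correct for every value of the descriptions, so they also work on the actual output of the Gray-Wyner encoder.

### C. Operating Points Obtained from an Arbitrary Scheme

The first lemma is the two-cut argument of [1], with the caches kept in the bound. It uses only Fano's inequality, so it applies both to the original library and to $(D_1,\dots,D_N)$.

**Lemma 1.** *For schemes achieving $(R,M)$ and any two files $A,B$,*
$$2F(M+R)\ \ge\ 2H(A)+H(Z|A)+2H(B|Z,A)-o(F). \tag{1}$$
*In particular,*
$$2F(M+R)\ \ge\ H(A)+H(A,B)-o(F). \tag{2}$$

*Proof.* Let $Y$ be the codeword sent when $r_a$ requests $A$ and the other receiver requests $B$. Then
$$
\begin{aligned}
F(M+R)&\ge H(A,Z_a,Y)-o(F)\\
&\ge H(A)+H(Z_a|A)+H(Y|Z,A)-o(F)\\
&\ge H(A)+H(Z_a|A)+H(B|Z,A)-o(F).
\end{aligned}
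$$
Summing over $a=1,2$ gives (1). Since $H(Z|A)+H(B|Z,A)\ge H(B|A)$, inequality (2) follows. ∎

Call $(u,t)$ *$i$-feasible* if $\mathfrak S_{GW}$ contains the tuple formed by

- a *common* description of rate $h_i$ for all files,
- a *shared* description of rate $u$ for all files except file $i$, and
- a *private* description of rate $t$ for each file $j\ne i$.

For $N=2$ the last two travel on the same link, and their rates add. The $i$-feasible pairs form a closed convex set. It contains $(\Delta_i,0)$, and hence $(\Delta,0)$, because the common description can encode file $i$ and the shared one the rest of the library.

**Lemma 2.** *If $(R,M)$ is achievable, then for every $i$ there is an $i$-feasible pair $(u_i,t_i)$ with $u_i\le\min\{2M,\Delta_i\}$ and*
$$t_i\le R,\qquad h_i+\tfrac12u_i+t_i\le M+R. \tag{3}$$

*Proof.* For the scheme of block length $F$, put
$$u=\tfrac1FH(Z|X_i^F),\qquad t=\tfrac1F\max_{j\ne i}H(X_j^F|Z,X_i^F).$$
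Regard a block of length $F$, together with its value of $Z$, as one letter of a new memoryless source. Encode file $i$ in the common description, $Z$ given file $i$ in the shared description, and file $j$ given both in its private description. By conditional lossless source coding, $(u,t)$ is $i$-feasible.

Since $Z$ is a function of the library, $u\le\min\{2M+o(1),\Delta_i\}$. Every file is recoverable from $Z$ and one codeword, so $t\le R+o(1)$. Inequality (1), applied to file $i$ and the maximizing $j$, gives $h_i+u/2+t\le M+R+o(1)$. Take a limit point as $F\to\infty$. ∎

## IV. Multiple-Request CACM

Fix an achievable pair $(R,M)$, take the pairs of Lemma 2, and let $\bar u=\min\{2M,\Delta\}$. We choose an $i$-feasible operating point $(v_i,\tau_i)$ for each $i$ as follows.

- **Type I.** If $u_i+2t_i\le\Delta$, set $(v_i,\tau_i)=(u_i,t_i)$.
- **Type II.** Otherwise, move $(u_i,t_i)$ along the segment toward $(\Delta,0)$ until $u_i=\bar u$, and keep the name $(u_i,t_i)$ for the new pair. Neither $t_i$ nor $u_i+2t_i$ increases, so (3) still holds, and $u_i+2t_i\ge\Delta$. Set $(v_i,\tau_i)=\big(\frac{u_i+\Delta}2,\frac{t_i}2\big)$, the midpoint of $(u_i,t_i)$ and $(\Delta,0)$.

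In both cases $u_i\le\bar u$ and $u_i\le v_i$. Split the source block into $N$ equal segments, and compress segment $i$ at the point $(v_i,\tau_i)$. Rates within a segment are measured per symbol of that segment.

### A. Placement and Delivery

- **Cache Encoder:** In segment $i$, the two receivers store disjoint parts of the shared description, each of rate $u_i/2$. They also store the same part of the common description, of rate $\min\{h_i,M-u_i/2\}$.
- **Multicast Encoder:** Suppose $r_1$ requests $j$ and $r_2$ requests $\ell$. The sender transmits all common and shared bits that neither receiver stores, and the private descriptions of the requested files. It also transmits the XOR of two strings, padding the shorter with zeros. The first consists of the shared bits stored by $r_2$ in segments $i\ne j$. The second consists of the shared bits stored by $r_1$ in segments $i\ne\ell$.

Each receiver knows one of the two strings, so it obtains all the descriptions it needs.

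### B. Upper Bound on $R^*_{GW}(M)$

**Theorem 1.** *For two receivers, every $N$-file discrete memoryless source and every $M\ge0$,*
$$R^*_{GW}(M)\le R^*(M)+\frac{N-1}{2N}\,\Delta
\qquad\text{and}\qquad
R^*_{GW}(M)\le2R^*(M).$$

*Proof.* Use the above scheme with $R=R^*(M)$. For $j\ne\ell$ its rate $R_{j\ell}$ satisfies
$$NR_{j\ell}=\sum_{i=1}^N\beta_i-\tau_j-\tau_\ell-\tfrac12\min\{u_j,u_\ell\}, \tag{4}$$
where
$$\beta_i=\big(h_i-M+\tfrac12u_i\big)^++v_i-\tfrac12u_i+2\tau_i .$$
Also $R_{jj}\le R_{j\ell}$, since for demand $(j,j)$ the private descriptions of file $\ell$ are omitted and the XOR is no longer.

By (3), $(h_i-M+u_i/2)^+\le R-t_i$. Put $\gamma_i=R+\Delta/2-\beta_i+\tau_i$. Substituting the operating points gives
$$
\begin{aligned}
\text{Type I:}\quad&\beta_i\le R+\tfrac12u_i+t_i\le R+\tfrac12\Delta, &&\gamma_i\ge\tfrac12(\Delta-u_i);\\
\text{Type II:}\quad&\beta_i\le R+\tfrac12\Delta, &&\gamma_i\ge\tfrac12t_i\ge\tfrac14(\Delta-u_i).
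\end{aligned}
$$
Thus $\gamma_i\ge\frac14(\Delta-u_i)\ge0$ for both types. As (4) is symmetric in $j$ and $\ell$, assume $u_j\le u_\ell$. Then
$$NR_{j\ell}\le N\big(R+\tfrac12\Delta\big)-\big(\gamma_j+\gamma_\ell+\tfrac12u_j\big).$$
If $j$ has Type I, then $\gamma_j+u_j/2\ge\Delta/2$. If $j$ has Type II, then $u_j=u_\ell=\bar u$, so $\gamma_j+\gamma_\ell+u_j/2\ge\frac12(\Delta-\bar u)+\frac12\bar u=\Delta/2$. In either case
$$R_{j\ell}\le R+\frac\Delta2-\frac{\Delta}{2N},$$
which is the first bound.

The second bound follows from the single-receiver viewpoint of [3], [4]. Coding over blocks as in Lemma 2, let $W_{[N]}$ encode $Z_1$ and let $W_{\{i\}}$ encode file $i$ given $Z_1$. In the limit their rates are at most $M$ and $R$, respectively. Both receivers store $W_{[N]}$, and the sender transmits the requested private descriptions. ∎

**Remark 1.** For asymmetric sources one may instead use a single segment, with any index $i$, the pair of Lemma 2, and the operating point $\big(\frac{u_i+\Delta_i}2,\frac{t_i}2\big)$. The rate is then at most $\beta_i\le R+\Delta_i/2$. So the gap is also at most $\frac12\min_i\Delta_i$, which extends the guarantee $\frac12\min\{H(X_1|X_2),H(X_2|X_1)\}$ of [5] to every $N$.

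## V. Optimality Results

### A. Tightness of the Additive Gap

We use sources whose correlation cannot be organized into descriptions. Pairs with non-extractable mutual information have been obtained from graphs without four-cycles [10] and from expanders [11]. Here we need an inequality for $N$ variables with the right leading constant, and we derive it from the walk-counting argument behind the Moore bound [12].

Fix integers $d\ge2$ and $g\ge4N$. We first build a finite group $G$ with subgroups $K_1,\dots,K_N$ of order $d$ that have the following property. Call a sequence of non-identity elements $k_s\in K_{i_s}$ a *reduced word* if consecutive indices $i_s$ differ.

> **(P)** Distinct reduced words of length at most $g$, including the empty word, have distinct products.

The construction is the standard one for residual finiteness of free products. Let $\Omega$ be the set of strings of at most $g$ letters $(i,s)$, with $i\in[N]$ and $1\le s<d$, in which consecutive letters have different indices $i$. For each $w\in\Omega$ of length less than $g$ that does not begin with index $i$, form the cycle
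$$w\to(i,1)w\to\cdots\to(i,d-1)w\to w .$$
For fixed $i$ these cycles are disjoint, so their product $\sigma_i$ is a permutation of $\Omega$ of order $d$. Let $K_i=\langle\sigma_i\rangle$ and $G=\langle\sigma_1,\dots,\sigma_N\rangle$. A reduced product $\sigma_{i_1}^{s_1}\cdots\sigma_{i_n}^{s_n}$ with $n\le g$ sends the empty string to $(i_1,s_1)\cdots(i_n,s_n)$. This proves (P).

The *coset source* is
$$X_i=\Gamma K_i,\qquad \Gamma\text{ uniform on }G .$$
Since $K_i\cap K_j$ is trivial for $i\ne j$, any two components determine $\Gamma$. The source is therefore symmetric, with $J=\log|G|$ and $\Delta=\log d$. It can be viewed as a random edge of a $d$-regular $N$-partite hypergraph with no short cycles.

**Lemma 3.** *Let $b\ge1$ be an integer and let $\mathcal A\subseteq G$ have at most $b^g$ elements. There is a map $\phi:\mathcal A\to[N]$ such that, for every $i$, each left coset of $K_i$ contains at most $b$ elements $x\in\mathcal A$ with $\phi(x)\ne i$.*

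*Proof.* Initially call every pair $(x,i)\in\mathcal A\times[N]$ *live*, and say that it belongs to the coset $xK_i$. Apply the following operations for as long as possible.

1. If a coset has between $1$ and $b$ live pairs, delete them all.
2. If an element $x$ has exactly one live pair $(x,i)$, set $\phi(x)=i$ and delete that pair.

Suppose that no live pair remains, and define $\phi$ arbitrarily where it is still unset. Every pair $(x,i)$ with $\phi(x)\ne i$ was deleted by operation 1. That operation is applied at most once to each coset, so $\phi$ has the required property.

Suppose instead that a live pair $(x_0,i_1)$ remains. Every coset with a live pair then has at least $b+1$ of them, and every element with a live pair has at least two. There are at least $b$ choices of $x_1\in x_0K_{i_1}\setminus\{x_0\}$ with $(x_1,i_1)$ live. For each, pick $i_2\ne i_1$ with $(x_1,i_2)$ live, and continue for $g$ steps. The increments $x_{s-1}^{-1}x_s$ form at least $b^g$ distinct reduced words of length $g$. By (P), the endpoints $x_g$ are distinct and differ from $x_0$. Hence $|\mathcal A|>b^g$, a contradiction. ∎

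**Lemma 4.** *Let $c=N(3+\log N)$. For the coset source and any discrete random variable $U$ jointly distributed with $\Gamma^F$,*
$$\sum_{i=1}^NH(\Gamma^F|X_i^F,U)\le F(\Delta+c)+\frac{2N}{g}H(\Gamma^F|U). \tag{5}$$

*Proof.* First let $\Theta$ have an arbitrary distribution on $G$. Rank the elements of $G$ as $1,2,\dots$ in order of nonincreasing probability, and set
$$T=\Big\lceil \tfrac1g\log\operatorname{rank}(\Theta)\Big\rceil .$$
The element of rank $n$ has probability at most $1/n$, so $\mathbb ET\le H(\Theta)/g+1$. Comparison with the distribution $2^{-(t+1)}$ on $t\ge0$ gives $H(T)\le\mathbb ET+1$.

The set $\{T=t\}$ has at most $2^{gt}$ elements. Apply Lemma 3 to it with $b=2^t$, and let $\Phi$ be the index assigned to $\Theta$. Given $(\Theta K_i,T,\Phi)$, there are at most $d$ possibilities for $\Theta$ if $\Phi=i$, and at most $2^T$ otherwise. Therefore
$$H(\Theta|\Theta K_i)\le H(T)+\log N+\mathbb P(\Phi=i)\log d+\mathbb ET .$$
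Summing over $i$ yields
$$\sum_iH(\Theta|\Theta K_i)\le\Delta+c+\frac{2N}gH(\Theta). \tag{6}$$

By the chain rule,
$$H(\Gamma^F|X_i^F,U)\le\sum_{f=1}^FH(\Gamma_f\,|\,\Gamma_fK_i,\Gamma^{f-1},U).$$
Apply (6) to the distribution of $\Gamma_f$ given each value of $(\Gamma^{f-1},U)$, average, and sum over $f$. ∎

**Theorem 2.** *For two receivers, the coset source and every $M\in[\Delta/2,\,J/2]$,*
$$R^*(M)=J-M-\frac\Delta2,\qquad
R^*_{GW}(M)\ge J-M-\frac{\Delta+N(3+\log N)}{2N(1-2N/g)}. \tag{7}$$
*Consequently, for every $N\ge2$,*
$$\sup\ \frac{R^*_{GW}(M)-R^*(M)}{\Delta}=\frac{N-1}{2N}, \tag{8}$$
*where the supremum is over all $M\ge0$ and all $N$-file sources with $\Delta>0$. It is unchanged if only symmetric sources are allowed.*

*Proof.* We first determine $R^*(M)$. By (2), $M+R^*(M)\ge(h+J)/2=J-\Delta/2$. Two schemes, modeled on the two-receiver examples of [1], meet this bound.

- At $M=J/2$, receiver $r_a$ stores the $a$-th half of $\Gamma^F$. The sender XORs the second half of the file requested by $r_1$ with the first half of the file requested by $r_2$. The rate is $h/2$.
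- At $M=\Delta/2$, receiver $r_a$ stores a random bin index of the $a$-th half of $\Gamma^F$, at $\Delta+o(1)$ bits per symbol of that half. By the Slepian-Wolf argument [13] and a union bound over the $N$ files, this half of $\Gamma^F$ can be recovered from the index and the same half of any one file. The sender transmits the same two half-files as above, separately. The rate is $h$.

Memory sharing gives the first part of (7).

Next fix $\boldsymbol\varrho\in\mathfrak S_{GW}$ and let $R=R^*_{GW}(M,\boldsymbol\varrho)$. Define
$$P_1=\frac1N\sum_i\sum_{S\ni i}\rho_S,\qquad
P_2=\frac1{N(N-1)}\sum_{i\ne j}\ \sum_{S\cap\{i,j\}\ne\emptyset}\rho_S .$$
Applying (2) to the library of independent descriptions and averaging gives
$$2(M+R)\ge P_1+P_2. \tag{9}$$
Any two files determine the library, so $P_2\ge J$. Moreover,
$$P_2-P_1=\sum_S\frac{|S|(N-|S|)}{N(N-1)}\rho_S\ \ge\ \frac1N\sum_{S\ne[N]}\rho_S. \tag{10}$$

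Now take Gray-Wyner codes achieving $\boldsymbol\varrho$ on the coset source, and put $U=W_{[N]}$. The descriptions together recover $\Gamma^F$, so (10) gives
$$H(\Gamma^F|U)\le FN(P_2-P_1)+o(F).$$
Since $D_i$ contains $U$ and recovers file $i$,
$$F\sum_{S\ni i}\rho_S\ge H(X_i^F,U)-o(F)=FJ-H(\Gamma^F|X_i^F,U)-o(F).$$
Average over $i$ and apply Lemma 4. With $\eta=2N/g\le\frac12$,
$$J-P_1\le\frac{\Delta+c}N+\eta\,\big[(P_2-J)+(J-P_1)\big].$$
As $\eta/(1-\eta)\le1$ and $P_2\ge J$, it follows that
$$J-P_1\le\frac{\Delta+c}{N(1-\eta)}+(P_2-J).$$
Together with (9), this proves the second part of (7).

Letting $d\to\infty$ and $g\to\infty$ in (7) gives the lower bound in (8). Theorem 1 gives the upper bound. ∎

**Remark 2.** The scheme of Sec. IV stores uncoded description bits, whereas Theorem 2 permits arbitrary placement. Coded placement in the second step helps at particular operating points [6], but it does not improve the worst-case constant.

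**Remark 3.** For symmetric three-file sources, the scheme of [6] itself attains the constant $1/3$. At the symmetric tuple $(\rho_0,\rho',\rho)$, its rate is nonincreasing in $M$. It equals $\rho_0+3\rho'+2\rho-2M$ for $M\le\rho'/2$, and $\rho_0+\frac52\rho'+2\rho-M$ from there up to $M=\rho_0+\frac32(\rho'+\rho)$ [6, Thm. 1]. Let $x=H(X_2|X_1)$ and $y=H(X_3|X_1,X_2)\le x$, so that $\Delta=x+y$. By [6, Thm. 2],
$$R^*(M)\ge\max\{h+x-2M,\ h+\Delta/2-M\}.$$
Encoding the files successively and time-sharing over their order, as in [7], gives the tuple $(h,x/3,y/3)$. The gap is then at most $2y/3$ in the first range and $x/3+y/6$ in the second. Beyond these ranges the rate itself is at most $x/3+y/6$. Both quantities are at most $\Delta/3$. By Theorem 2, no change of Gray-Wyner code or of correlation-unaware second step yields a smaller universal constant.

### B. Tightness of the Factor of Two

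In the extremal coset sources, $\Delta$ is small compared with the file entropy. We now show that the loss can also approach half of the two-step rate. The tool is a converse for the second step that allows coding across all descriptions. Its first inequality is a successive-decoding bound of the kind used in [14].

**Lemma 5.** *Let $k\ge4$, $\lambda=2/k$ and $p_S=|S|/N$. For every tuple $\boldsymbol\varrho$ and every $M\ge0$,*
$$R^*_{GW}(M,\boldsymbol\varrho)+\lambda M\ \ge\ \lambda(1-\lambda)\sum_S\rho_S\big(1-e^{-kp_S}\big). \tag{11}$$

*Proof.* Let $R=R^*_{GW}(M,\boldsymbol\varrho)$. In this proof the descriptions are independent, all entropies are divided by $F$, and $o(1)$ terms are omitted. Put $\mu=\lambda/5$ and $\nu_S=\min\{p_S,\mu\}$.

Call $S$ *heavy* if $p_S>4\lambda/5$, and *light* otherwise. Let $V$ be the collection of heavy descriptions, and split $D_i$ into its heavy part $V_i$ and its light part $L_i$. If $r_a$ requests $i$ and the other receiver requests $j$, then
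$$
\begin{aligned}
R&\ge H(V_i|Z_a)+H(Y|Z_a,V)\\
&\ge H(V_i|Z_a)+H(L_i|Z_a,V)+H(Y|Z,V,L_i)\\
&\ge H(V_i|Z_a)+H(L_i|Z_a,V)+H(L_j|Z,V,L_i).
\end{aligned}\tag{12}
$$

Order the descriptions with the heavy ones first, and let $W_{<S}$ denote those preceding $W_S$. Put $m_S^a=I(Z_a;W_S|W_{<S})\in[0,\rho_S]$ and $I_i^a=I(Z_a;L_i|V)$. Then $\sum_Sm_S^a\le M$ and $\sum_{S\text{ light}}m_S^a=H(Z_a|V)$. Independence and the chain rule give
$$H(V_i|Z_a)\ge\sum_{\substack{S\text{ heavy}\\ S\ni i}}(\rho_S-m_S^a),\qquad
H(L_i|Z_a,V)=\sum_{\substack{S\text{ light}\\ S\ni i}}\rho_S-I_i^a,\qquad
I_i^a\le\sum_{\substack{S\text{ light}\\ S\ni i}}m_S^a .$$

For the last term of (12), fix $i$. For light $S\not\ni i$, put $n_S=I(Z;W_S|V,L_i,W_{<S})\in[0,\rho_S]$. These numbers satisfy
$$\sum_Sn_S=H(Z|V,L_i)\le\sum_{a=1}^2\big(H(Z_a|V)-I_i^a\big).$$
The chain rule bounds $H(L_j|Z,V,L_i)$ below by the sum of $\rho_S-n_S$ over the light sets that contain $j$ but not $i$. Hence
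$$\frac1N\sum_{j=1}^NH(L_j|Z,V,L_i)\ \ge\sum_{\substack{S\text{ light}\\ S\not\ni i}}p_S(\rho_S-n_S)
\ \ge\sum_{\substack{S\text{ light}\\ S\not\ni i}}\nu_S\rho_S-\mu\sum_{a=1}^2\big(H(Z_a|V)-I_i^a\big).$$

Average (12) over $j$ and $a$. The coefficient of $\frac12(I_i^1+I_i^2)$ is $-(1-2\mu)<0$, so we may insert the upper bound on $I_i^a$. Then average over $i$ and add $\lambda M\ge\lambda\sum_Sm_S$, where $m_S=\frac12(m_S^1+m_S^2)$. We obtain
$$
\begin{aligned}
R+\lambda M\ge{}&\sum_{S\text{ heavy}}\big[p_S\rho_S+(\lambda-p_S)m_S\big]\\
&+\sum_{S\text{ light}}\Big[\big(p_S+(1-p_S)\nu_S\big)\rho_S+\big(\lambda-p_S-2\mu(1-p_S)\big)m_S\Big].
\end{aligned}
$$
Each bracket is minimized at $m_S=0$ or $m_S=\rho_S$. It is therefore at least $w_S\rho_S$, where
$$w_S=\begin{cases}\min\{p_S,\lambda\},&S\text{ heavy},\\[2pt]
\min\big\{p_S+(1-p_S)\nu_S,\ \ \lambda-(1-p_S)(2\mu-\nu_S)\big\},&S\text{ light}.\end{cases}$$

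It remains to compare $w_S$ with $1-e^{-kp_S}=\psi(y)$, where $y=p_S/\lambda$ and $\psi(y)=1-e^{-2y}$. We have $\psi(y)\le2y$ and $\psi(y)-y\le\frac{1-\ln2}2<\frac15$. Also $\psi(\frac45)<\frac45$, because $e^{8/5}<5$.

For heavy $S$ we have $y>\frac45$, so concavity gives $\psi(y)\le\min\{y,1\}=w_S/\lambda$. For light $S$ we have $y\le\frac45$, and the two entries in the minimum are at least
$$(1-\lambda)(p_S+\nu_S)=\lambda(1-\lambda)\min\{2y,\ y+\tfrac15\}
\quad\text{and}\quad
\lambda-2\mu+\nu_S=\lambda\min\{y+\tfrac35,\ \tfrac45\},$$
respectively. Both are at least $\lambda(1-\lambda)\psi(y)$. ∎

Let $k\ge4$ be an integer, let $N\ge k^2$, and let $\alpha_1,\dots,\alpha_N$ be distinct elements of a finite field $\mathbb F_q$. The *Reed-Solomon source* is $X_i=\pi(\alpha_i)$, where $\pi$ is a uniformly random polynomial over $\mathbb F_q$ of degree less than $k$. Here $h=\log q$ and $J=kh$, and any $n$ components have entropy $h\min\{n,k\}$.

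**Theorem 3.** *For two receivers and the Reed-Solomon source, $R^*(J/2)=h/2$, while for every $M\in[0,J]$,*
$$R^*_{GW}(M)\ \ge\ 2h\Big(1-\frac MJ\Big)-\frac{4h}{\sqrt k}. \tag{13}$$
*In particular, $R^*_{GW}(J/2)\ge(2-8/\sqrt k)\,R^*(J/2)$. No factor smaller than $2$ holds in Theorem 1 for all $N$.*

*Proof.* At $M=J/2$, the first scheme in the proof of Theorem 2, with $\pi$ in place of $\Gamma$, has rate $h/2$. Conversely, one cache and $k$ codewords recover $k$ files and hence the library, so $M+kR^*(M)\ge J$. Thus $R^*(J/2)=h/2$.

For $\boldsymbol\varrho\in\mathfrak S_{GW}$ and $Q\subseteq[N]$, the descriptions indexed by sets that meet $Q$ recover the files in $Q$. Hence
$$\sum_{S\cap Q\ne\emptyset}\rho_S\ge h\min\{|Q|,k\}.$$
Include each index in $Q$ independently with probability $1-e^{-k/N}$. Then $S$ meets $Q$ with probability $1-e^{-kp_S}$. Since $N\ge k^2$, we have $k-\frac12\le\mathbb E|Q|\le k$ and $\operatorname{Var}|Q|\le k$. Therefore
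$$\mathbb E\min\{|Q|,k\}\ge\mathbb E|Q|-\mathbb E\big(|Q|-\mathbb E|Q|\big)^+\ge k-\tfrac12-\tfrac12\sqrt k\ge k-\sqrt k .$$
So the sum in (11) is at least $h(k-\sqrt k)$, and Lemma 5 gives
$$R^*_{GW}(M,\boldsymbol\varrho)+\frac{2M}k\ge2h\Big(1-\frac2k\Big)\Big(1-\frac1{\sqrt k}\Big)\ge2h-\frac{4h}{\sqrt k}.$$
Taking the infimum over $\boldsymbol\varrho$ proves (13). ∎

**Remark 4.** The rate $2h(1-M/J)$ is achieved by storing the same fraction of the library at both receivers and sending the rest of each requested file separately. By (13), the advantage of any two-step scheme over this strategy is a vanishing fraction of a file as $k\to\infty$. An unrestricted scheme halves that rate at $M=J/2$.

## VI. Conclusions

For two receivers and the peak rate, separating Gray-Wyner compression from correlation-unaware caching costs at most $\frac{N-1}{2N}\Delta$, and this constant is optimal for every $N\ge2$. The constant $1/2$ in [6] thus becomes $1/3$ for three files, and it is the correct limit for large libraries. The worst-case multiplicative loss over all library sizes is exactly two. We have not determined the best multiplicative factor for each fixed $N$, or the best constants for more than two receivers.

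## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[2] R. M. Gray and A. D. Wyner, "Source coding for a simple network," *Bell Syst. Tech. J.*, vol. 53, no. 9, 1974.

[3] C.-Y. Wang, S. H. Lim, and M. Gastpar, "Information-theoretic caching: Sequential coding for computing," arXiv:1504.00553.

[4] R. Timo, S. Saeedi Bidokhti, M. Wigger, and B. C. Geiger, "A rate-distortion approach to caching," arXiv:1610.07304.

[5] P. Hassanzadeh, A. M. Tulino, J. Llorca, and E. Erkip, "Rate-memory trade-off for the two-user broadcast caching network with correlated sources," arXiv:1705.04616.

[6] P. Hassanzadeh, A. M. Tulino, J. Llorca, and E. Erkip, "Broadcast caching networks with two receivers and multiple correlated sources," arXiv:1712.01464.

[7] P. Hassanzadeh, A. M. Tulino, J. Llorca, and E. Erkip, "Rate-memory trade-off for caching and delivery of correlated sources," arXiv:1806.07333.

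[8] Q. Yang and D. Gündüz, "Centralized coded caching of correlated contents," in *Proc. IEEE ICC*, 2018.

[9] K. Wan, D. Tuninetti, M. Ji, and G. Caire, "On coded caching with correlated files," arXiv:1901.05732.

[10] A. Chernov, An. Muchnik, A. Romashchenko, A. Shen, and N. Vereshchagin, "Upper semi-lattice of binary strings with the relation '$x$ is simple conditional to $y$'," *Theor. Comput. Sci.*, vol. 271, 2002.

[11] R. Matveev and A. Romashchenko, "Beyond mutual information: Extension profiles and shape functions of random variable pairs," arXiv:2606.23849.

[12] N. Alon, S. Hoory, and N. Linial, "The Moore bound for irregular graphs," *Graphs Combin.*, vol. 18, 2002.

[13] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, no. 4, 1973.

[14] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," *IEEE Trans. Inf. Theory*, vol. 65, no. 1, 2019.
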